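# PMP: A Probing Matching Pursuit for Group Sparse Signatures That Reads an Optimal Number of Sensing Matrix Entries

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The returns of extended radar targets occupy a few intervals of the time axis. Locally adapting matching pursuit (LAMP) uses this to aim at one greedy search per group, at a cost of $O(gMN)$ for $g$ groups and an $M\times N$ sensing matrix. A single search, however, reads the whole matrix. We ask how many entries have to be read. For $g$ groups of total length $K$ and Gaussian measurements, the answer for stable recovery is $\Theta(gN\log(2K/g)+K^2)$. The upper bound is attained by a probing matching pursuit (PMP), which works with every matrix having a block restricted isometry property, needs no preprocessing, and assumes nothing about the amplitudes in a group. The lower bound holds for all adaptive decoders and any number of measurements. It shows that the logarithm is the price of not knowing how wide the pulses are. An extension to B-scans is also given.**

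## I. Introduction

An ultra-wide band radar records a long time trace in which each target leaves a short burst. A compressive receiver stores $M$ random projections in place of the $N$ samples and leaves reconstruction to the processor. The projections form a dense matrix with no fast multiplication rule, so most of the processor's effort goes into correlating residues with columns.

Dutta and De [1] proposed to reduce this effort by using the clustering of the returns. Their algorithm, LAMP, finds a seed by one greedy search and grows a group around it. If one seed suffices for each of $g$ groups, the searches cost $O(gMN)$, against $O(KMN)$ for orthogonal matching pursuit (OMP) with $K$ non-zero samples.

This count takes $MN$ as the price of a seed. Yet a seed only has to land somewhere in a group. A wide pulse can be found by trying a few columns, each on many rows. A narrow pulse requires trying every column, but on few rows. This suggests a question: *how much of the sensing matrix must be read when the shapes of the groups are unknown?*

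We determine the answer up to a constant factor. Put
$$\Lambda=\log_2(2K/g).$$
A stable decoder must read $\Omega(gN\Lambda+K^2)$ entries of a Gaussian matrix, and PMP attains this bound. The factor $M$ in the cost of LAMP is thus replaced by the logarithm of the average group length $L=K/g$. Even for a matrix with only $M\asymp K$ rows, the fraction of entries read is $O(\log(2L)/L+K/N)$.

Section II formulates the problem and Section III reviews earlier techniques. Section IV presents the algorithm, its recovery guarantee and the lower bound. Section V treats B-scans, and Section VI lists what remains open.

## II. Sparse Problem Preliminaries

A single A-scan is modelled as
$$y=Ax+w,\qquad \|w\|\le\nu, \tag{1}$$
where $\|\cdot\|$ is the Euclidean norm and

(i) $x$ belongs to $\Sigma(K,g)$, the set of vectors in $\mathbb R^N$ supported on at most $g$ intervals of total length at most $K$, with $1\le g\le K\le N$;

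(ii) $y\in\mathbb R^M$ and the bounds $K,g,\nu$ are given to the decoder;

(iii) $A$ is available only through *reads* of single entries, each chosen in the light of everything seen so far.

Cut the time axis into *blocks* of $d=\lceil K/g\rceil$ indices, the last possibly shorter. An interval of length $\ell$ meets at most $\ell/d+2$ blocks. Hence $x$ occupies at most $k=3g$ blocks, a standard observation (see [2], [3]). We write $A_T$ and $x_T$ for the restrictions to a block or set of blocks $T$.

Fix $\delta=2^{-12}$. Our assumption on $A$ is the block restricted isometry property (RIP)
$$(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2\quad\text{whenever $v$ occupies at most $6k$ blocks.} \tag{2}$$
It follows from the ordinary RIP of order $36K$ with constant $\delta$. A matrix with independent $N(0,1/M)$ entries satisfies it with probability at least $0.99$ once
$$M\ge M_0:=\lceil C_0(K+g\log(eN/K))\rceil, \tag{3}$$
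where $C_0$ is an absolute constant [4].

## III. Existing Recovery Techniques

### A. Pursuits for Group Sparse Signals

Block OMP [5] and the model-based algorithms [2], [4], [6] recover clustered signals, the latter from a number of measurements that is optimal in order. Like LAMP, they form $A^{\mathsf T}r$ for a residue $r$. On a dense matrix they therefore read all $MN\ge KN$ entries.

### B. Designed Measurements

Sublinear decoding of block sparse signals is possible with a purpose-built sparse matrix [7] or with adaptively chosen Fourier samples [8]. These methods rely on the structure of the measurements and do not apply to a given dense matrix.

### C. Sampling the Correlations

The greedy search has been treated as a bandit problem in [9], [10]. These methods estimate the correlation of every column and do not use groups. Regression from a few attributes per example, with lower bounds, is studied without group structure in [11].

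The closest work is that of Acharya, Canonne, Sun and Tyagi [12]. They estimate a mean vector supported on one interval, from independent samples under communication constraints. Interaction lowers their cost to order $N+K^2$, up to logarithmic factors. Here we handle any number of groups and a fixed matrix whose columns interfere with each other, and we determine the logarithm from both sides. Lower bounds for adaptive detection appear in [13]. A logarithmic price for unknown parameters occurs in the biased coin problem of [14].

We borrow several tools. Sampling rows in proportion to the squared residue is from [15]. Giving each coordinate a random accuracy is the precision sampling of [16]. Admitting all candidates above a threshold goes back to stagewise OMP [17], and our accounting is in the spirit of Zhang's analysis of OMP [18].

## IV. PMP: The Proposed Algorithm

### A. Implementation

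For a residue $r\neq0$ let $\theta=A^{\mathsf T}r/\|r\|$. The algorithm never computes $\theta$ in full. A *sample* of column $j$ is the number $A_{ij}\|r\|/r_i$, where the row $i$ is drawn with probability $r_i^2/\|r\|^2$. It costs one read. Its mean is $\theta_j$ and its second moment is at most $\|A_j\|^2\le2$.

Four nested routines use these samples to decide whether $\|\theta_b\|^2\ge\tau$, for a block $b$ and a level $\tau\in(0,1]$.

- **Vote$(h)$** repeats a YES/NO experiment independently, at most $h$ times. It rejects as soon as there have been at least as many NOs as YESes. It accepts if it has not rejected after $h$ repetitions.
- **Coin$(j,u)$** averages $\lceil2^{14}/u\rceil$ samples of column $j$. It says YES if the average has modulus at least $\frac34\sqrt u$.
- **Trial$(b,\tau)$** draws, for each $j\in b$, an independent uniform $U_j\in[0,1]$ and sets $u_j=\frac{\tau}{12}\max(U_j,1/d)$. It runs Vote$(h)$ on Coin$(j,u_j)$ with $h=\lceil\log_2(256d)\rceil$. It says YES if one of these votes accepts.
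- **Test$(b,\tau)$** runs Vote$(\infty)$ on Trial$(b,\tau)$ and rejects $b$ if that vote rejects. Once $Md$ samples have been drawn, it interrupts the vote, computes $\theta_b$ exactly, and admits $b$ if and only if $\|\theta_b\|^2\ge\tau$.

The main loop is given in Fig. 1. It accepts a starting set $T_0$ of at most $3k$ blocks, which is empty except in Section V. Throughout, $r$ denotes $y-Az$.

```
PSEUDO CODE
INPUT:   y, K, g, ν, T0, entry access to A
OUTPUT:  z
STARTING CONDITIONS:  T = T0, z = 0, λ = ∞, W = 0

Repeat
{ 1. While ‖r‖ > ν/δ and ‖A_Tᵀ r‖ > δ‖r‖:  z_T = z_T + A_Tᵀ r
        // if ν = 0, solve least squares on T instead
  2. If ‖r‖ ≤ ν/δ, return z
  3. λ = min(λ/2, ‖r‖²);  B = ‖r‖²/λ;  W = W + B
     If W > 80k, restart from the starting conditions
  4. For each block b outside T:               // one scan
        add b to T if Test(b, 1/B) admits it
}
```
Fig. 1: Pseudo code for PMP. The columns in $T$ are read once and stored.

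### B. Recovery Guarantee for PMP

**Theorem 1.** *Let $A$ satisfy (2), and let $x\in\Sigma(K,g)$ and $\|w\|\le\nu$ be arbitrary. Let $k'\le 3g$ be the number of blocks occupied by $x$ outside $T_0$. Then PMP stops almost surely, and its output always satisfies $\|z-x\|\le2\nu/\delta$. The expected number of reads is*
$$O(k'N\Lambda+MK).$$

We first analyse the routines.

**Lemma 1.** *Let $p\le1/16$. If the experiment says NO with probability at most $p$, a vote rejects with probability at most $2p$. If it says YES with probability at most $p$, a vote survives $t$ repetitions with probability at most $2^{-t}$, and so makes at most two repetitions on average.*

*Proof.* Let $q\le p$ be the probability of NO. By the gambler's ruin formula, the vote rejects with probability at most $q+(1-q)\frac q{1-q}=2q$. In the second case, survival needs more than $t/2$ YESes, which has probability at most $2^tp^{t/2}\le2^{-t}$. ∎

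Put $\gamma=2^{-14}$, and call $b$ *light* if $\|\theta_b\|^2\le\gamma\tau$.

**Lemma 2.** *Test$(b,\tau)$ admits $b$ only if $\|\theta_b\|^2\ge\tau$, and it admits such a block with probability at least $63/64$. It makes at most $2Md$ reads. On a light block it makes $O(d\Lambda/\tau)$ reads on average.*

*Proof.* By Chebyshev's inequality, the average in Coin$(j,u)$ is within $\sqrt u/4$ of $\theta_j$ except with probability $2^{-9}$. So, except with that probability, the coin says YES when $\theta_j^2\ge u$ and NO when $\theta_j^2\le u/4$.

Suppose $\|\theta_b\|^2\ge\tau$. The columns with $\theta_j^2\ge\tau/(12d)$ carry at least $11\tau/12$ of this energy. Each of them has $u_j\le\theta_j^2$ with probability $\min(1,12\theta_j^2/\tau)$, independently. The probability that none does is at most $e^{-11}$. By Lemma 1, a trial says NO with probability at most $e^{-11}+2^{-8}<2^{-7}$. By Lemma 1 again, the test rejects with probability at most $2^{-6}$.

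Suppose $b$ is light, and call $j$ *exposed* if $u_j<4\theta_j^2$. The expected number of exposed columns is at most $48\|\theta_b\|^2/\tau<2^{-8}$. The vote of an unexposed column accepts with probability at most $2^{-h}\le2^{-8}/d$. So a trial says YES with probability at most $2^{-7}$, and the test starts at most two trials on average.

It remains to bound the cost of a trial. An unexposed column tosses at most two coins on average, each costing $O(1/u_j)$, and
$$\mathbb E[1/u_j]=12(1+\ln d)/\tau .$$
An exposed column costs $O(hd/\tau)$, and fewer than one is expected. The total is $O(d\log(2d)/\tau)=O(d\Lambda/\tau)$. The exact computation at most doubles the cost. The other claims follow from the definition of the test. ∎

*Proof of Theorem 1.* Let $S$ be the set of blocks occupied by $x$, and let $v=x-z$. Consider one *attempt*, from the starting conditions to a return or a restart. We maintain the invariant that $T$ has at most $k$ blocks outside $S\cup T_0$. In particular $|S\cup T|\le5k$.

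If $z$ is returned, then $\|Av\|\le\nu/\delta+\nu$, and (2) gives $\|v\|\le2\nu/\delta$.

Otherwise $\|w\|\le\delta\|r\|$, where $r=Av+w$. By (2), $\|v\|$ lies between $(1-2\delta)\|r\|$ and $(1+2\delta)\|r\|$. For every set $\Omega\supseteq S\cup T$ of at most $6k$ blocks,
$$\|(A^{\mathsf T}r-v)_\Omega\|\le\delta\|v\|+\sqrt{1+\delta}\,\|w\|\le3\delta\|r\|. \tag{4}$$
A gradient step in line 1 multiplies $\|r\|^2$ by at most $1-(1-\delta)\delta^2$, so that loop ends. At line 3 we have $\|A_T^{\mathsf T}r\|\le\delta\|r\|$, and hence $\|v_T\|\le4\delta\|r\|$. The missing energy $F=\|x_{S\setminus T}\|^2$ therefore satisfies
$$\tfrac12\|r\|^2\le F\le2\|r\|^2. \tag{5}$$
We consider the two kinds of block separately.

**Case 1: Blocks outside the support**

In a scan we have $1\le B\le80k$. Take $n$ blocks outside $S\cup T$ that are not light, with $1\le n\le k$. Since $v$ vanishes on them, (4) gives $n\gamma/B<9\delta^2$. Now
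$$9\delta^2B/\gamma\le720\,\delta^2k/\gamma<k,$$
so $n=k$ is impossible. The total number of such blocks is thus at most $9\delta^2B/\gamma$.

Light blocks are never admitted, and the values of $B$ over the scans of an attempt sum to at most $80k$. So fewer than $k$ blocks outside $S$ are admitted in the attempt. This proves the invariant.

Since $\|\theta_S\|^2\le2$, at most $2B/\gamma$ blocks of $S$ are not light. By Lemma 2, the conditional expected cost of a scan is therefore
$$O\big(B(N\Lambda+Md)\big). \tag{6}$$

**Case 2: Blocks of the support**

Index the visits to line 3 by $t$, including a last visit that causes a restart. Define
$$\Psi(s)=\sum_{b\in S\setminus T_0,\ \|x_b\|^2\le s}\|x_b\|^2 .$$
The threshold $\lambda_t$ at least halves at each visit. Summing a geometric series for each block gives
$$\sum_t\Psi(8\lambda_t)/\lambda_t\le16k'. \tag{7}$$

If $\lambda_t=\|r_t\|^2$, as happens for $t=1$, then by (5) each missing block has energy at most $2\lambda_t$. So $\Psi(8\lambda_t)\ge F_t\ge\lambda_t/2$, and $B_t=1\le2\Psi(8\lambda_t)/\lambda_t$.

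Otherwise $\lambda_t=\lambda_{t-1}/2$, and $B_t\le2F_t/\lambda_t$ by (5). Every block counted in $F_t$ was rejected in scan $t-1$. We split these blocks into three classes.

(i) Those with $\|x_b\|^2\le4\lambda_{t-1}$ contribute at most $\Psi(8\lambda_t)$.

(ii) Those with $\|x_b\|^2>4\lambda_{t-1}>4\|A_b^{\mathsf T}r_{t-1}\|^2$ satisfy $\|x_b\|\le2\|A_b^{\mathsf T}r_{t-1}-x_b\|$. By (4) they contribute at most $36\delta^2\|r_{t-1}\|^2$.

(iii) The rest were rejected although $\|A_b^{\mathsf T}r_{t-1}\|^2\ge\lambda_{t-1}$. Let $R_{t-1}$ be the energy of all blocks of $S$ rejected in this way. By Lemma 2 and (5), its mean given the state before the scan is at most $\|r_{t-1}\|^2/32$.

In both situations, with the last two terms absent for $t=1$,
$$B_t\le\frac{2\Psi(8\lambda_t)}{\lambda_t}+144\delta^2B_{t-1}+\frac{4R_{t-1}}{\lambda_{t-1}} .$$
Let $W=\sum_tB_t$, and let $W'\le\min(W,80k)$ be the part of this sum coming from executed scans. Summing over $t$ and using (7),
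$$\mathbb EW\le32k'+\big(144\delta^2+\tfrac18\big)\mathbb EW' .$$
Hence $\mathbb EW\le40k'$. By Markov's inequality an attempt restarts with probability at most $1/2$.

By (6), the scans of an attempt cost $O(k'(N\Lambda+Md))$ reads on average. Storing the columns of $T$ costs $O(kMd)$, and $kd\le6K$. At most two attempts are expected. ∎

### C. Comparison with Every Other Decoder

Let $A$ have independent $N(0,1/M)$ entries. Call a decoder *$C$-stable* if its output satisfies $\|\hat x-x\|\le C\nu$ with probability at least $0.9$, for every fixed $x\in\Sigma(K,g)$, $\nu>0$ and $\|w\|\le\nu$. The probability is over $A$ and the decoder's random choices. Computation is unrestricted.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $M$, a $C$-stable decoder that makes at most $Q$ reads has*
$$Q\ge c\,C^{-2}\,(gN\Lambda+K^2).$$

The idea is to give each group a random width and random signs. Reads that are well spent on one width are then nearly useless for the others.

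Put $\kappa=400C$ and $\nu=20/\kappa$. Multiply (1) by $\sqrt M$, so that the entries of $A$ are standard normal with density $\varphi$. In this scale, draw the noise coordinates independently from the logistic density $f(t)=\frac\kappa4\operatorname{sech}^2(\kappa t/2)$. It has variance $\pi^2/(3\kappa^2)$ and satisfies
$$|f'|\le\kappa f,\qquad|f''|\le\kappa^2f. \tag{8}$$
These bounds prevent any row from being much more informative than the others.

By Markov's inequality, the noise in the original scale has norm at most $\nu$ with probability at least $0.99$. So for any random $x\in\Sigma(K,g)$ independent of $A$ and the noise,
$$\mathbb P\big(\|\hat x-x\|^2\le1/400\big)\ge0.89. \tag{9}$$

The next lemma concerns a single column. The information about its sign is linear in the number of reads. The evidence that it carries any signal is only quadratic.

**Lemma 3.** *Let $\rho_i=\mu\varepsilon a_i+w_i$ for $i\le M$, where $\mu>0$, $\varepsilon$ is a uniform sign, $a_i\sim\varphi$ and $w_i\sim f$, all independent. An observer knows $\rho$ and some independent side information. It uncovers $n$ distinct entries of $a$, choosing them and stopping adaptively. Let $\beta_t$ be the conditional mean of $\varepsilon$ after $t$ entries. Let $q_t$ be the conditional law of the $t$-th entry just before it is seen. With $\eta=\kappa\mu$ and an absolute constant $c_1\geq1$,*
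$$\mathbb E\beta_n^2\le c_1\eta^2\,\mathbb En, \tag{10}$$
$$\mathbb E\sum_{t\le n}\mathrm{KL}(q_t\,\|\,\varphi)\le c_1\eta^4\,\mathbb En^2\qquad\text{if }\eta\le1. \tag{11}$$

*Proof.* By symmetry $\beta_0=0$. So (10) is trivial for $\eta>1$, and we assume $\eta\le1$.

Given $\varepsilon$ and the past, an unseen entry $a_i$ has density $\varphi(a)f(\rho_i-\varepsilon\mu a)/Z_i$, where $Z_i$ does not depend on $\varepsilon$. By (8), $f(\rho_i\pm\mu a)/f(\rho_i)$ lies between $e^{-|a|}$ and $e^{|a|}$. Hence $Z_i\ge f(\rho_i)/e$, and the density is at most $\varphi(a)e^{1+|a|}$. In particular, the conditional second and fourth moments of the entry are bounded by absolute constants.

Seeing the value $a$ changes the log-odds of $\varepsilon$ by at most $2\eta|a|$. So the martingale $\beta_t$ moves by at most $\eta|a|$, and orthogonality of its increments gives (10).

By Burkholder's inequality [19], a martingale started at zero satisfies $\mathbb E\max_t\beta_t^4=O\big(\mathbb E(\sum_t(\Delta\beta_t)^2)^2\big)$. Writing $a_{(t)}$ for the $t$-th entry seen, we get
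$$\mathbb E\max_t\beta_t^4=O\Big(\eta^4\,\mathbb E\Big(\sum_{t\le n}a_{(t)}^2\Big)^2\Big)=O(\eta^4\,\mathbb En^2). \tag{12}$$
For the last step, split the sum into a predictable part of size $O(n)$ and a martingale with second moment $O(\mathbb En)$.

If the $t$-th entry is in row $i$, then $q_t/\varphi=\psi/\mathbb E_\varphi\psi$, where
$$\psi(a)=\frac{(1+\beta_{t-1})f(\rho_i-\mu a)+(1-\beta_{t-1})f(\rho_i+\mu a)}{2f(\rho_i)} .$$
Here $\mathbb E_\varphi\psi\ge1/e$. Taylor's formula and (8) give
$$|\psi(a)-1|\le\eta|\beta_{t-1}a|+\eta^2a^2e^{|a|}.$$
Bounding the divergence by the $\chi^2$ divergence,
$$\mathrm{KL}(q_t\|\varphi)\le e^2\,\mathbb E_\varphi(\psi-1)^2=O(\eta^2\beta_{t-1}^2+\eta^4).$$
The sum over $t\le n$ is $O(\eta^2n\max_t\beta_t^2+\eta^4n)$. The Cauchy–Schwarz inequality and (12) now give (11). ∎

*Proof of Theorem 2.* Let $n_j$ be the number of distinct entries read in column $j$. We prove the two terms separately.

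**Case 1: The term $K^2$**

Let $x_j=\varepsilon_j/\sqrt K$ for $j\le K$, with independent uniform signs, and let $x_j=0$ otherwise. On the event in (9), at most $K/400$ of these signs are wrong in $\hat x$. So, on average over $j\le K$, the sign is correct with probability at least $0.88$.

Fix $j$ and reveal all other columns and signs. The decoder becomes an observer as in Lemma 3, with $\mu^2=1/K$. If $\beta^{(j)}$ is its final conditional mean, it is correct with probability at most $(1+\mathbb E|\beta^{(j)}|)/2$. The average of $\mathbb E(\beta^{(j)})^2$ over $j$ is therefore at least $0.76^2>1/2$. By (10), this average is at most $c_1\kappa^2Q/K^2$. Hence $Q\ge K^2/(2c_1\kappa^2)$.

If $N<16K$, then $gN\Lambda\le32K^2$ and the theorem follows.

**Case 2: The term $gN\Lambda$, for $N\ge16K$**

*The signal.* Let $D=\lfloor\log_2(K/g)\rfloor$, so that $D+1\ge\Lambda/2$. Take $g$ disjoint segments of length
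$$N_0=2^D\lfloor N/(2^Dg)\rfloor\ge N/(2g).$$
In each segment, independently, draw a width $s$ uniformly from $\{1,2,4,\dots,2^D\}$. Cut the segment into $N_0/s\ge16$ intervals of length $s$ and choose one, $J$, uniformly. On $J$ put $x_j=\mu\varepsilon_j$, with $\mu^2=1/(gs)$ and independent uniform signs. All other entries are zero, so $x\in\Sigma(K,g)$.

*Reduction to one segment.* On the event in (9), at most $g/100$ segments have squared error above $1/(4g)$. At most $g/10$ segments receive more than $10Q/g$ reads. So some fixed segment $\sigma$ avoids both faults with probability at least $0.89^2>3/4$.

Reveal all columns and signal values outside $\sigma$, and abort the decoder if it is about to exceed $10Q/g$ reads in $\sigma$. Apart from independent side information, its input is now
$$\rho=\mu\sum_{j\in J}\varepsilon_jA_j+w .$$
Let $H_J$ be the event that it does not abort and that $J$ carries more than half of $\|\hat x_\sigma\|^2$. Since $\|x_\sigma\|^2=1/g$, a squared error of at most $1/(4g)$ on $\sigma$ forces $\|\hat x_J\|>\|\hat x_{\sigma\setminus J}\|$. Write $\mathbb P_J$ for the law given $(s,J)$, and $\operatorname{avg}$ for the average over $(s,J)$. Then
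$$\operatorname{avg}\mathbb P_J(H_J)\ge3/4 .$$

The law of $\rho$ is the same for every $(s,J)$, because its coordinates are independent sums of an $N(0,1/g)$ variable and logistic noise. Let $\mathbb P_0$ be the experiment in which $\rho$ has this law but is independent of the columns in $\sigma$. For each $s$ the events $H_J$ are disjoint, so
$$\operatorname{avg}\mathbb P_0(H_J)\le1/16 .$$

*Change of measure.* Fix $(s,J)$ and put $\alpha=1/(32c_1)$. Halt the decoder just before any read that would make
$$\Phi_J=\sum_{j\in J}(\kappa^2\mu^2n_j)^2$$
exceed $\alpha$. Let $O_J$ be the event that this happens. If $\kappa\mu>1$, the halted decoder reads nothing in $J$.

We bound the divergence of the halted transcript under $\mathbb P_J$ from that under $\mathbb P_0$. By the chain rule, it is the expected sum, over new reads, of the divergence of the entry's conditional law from $\varphi$. Reads outside $J$ contribute zero.

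For a read in a column $j\in J$, condition further on all the other columns and signs. By convexity this can only increase its expected contribution. With this side information the decoder knows $\mu\varepsilon_jA_j+w$, and its reads in column $j$ are those of an observer in Lemma 3. Applying (11) to each $j\in J$ separately bounds the divergence by $c_1\mathbb E_J\Phi_J\le1/32$.

The halted transcript determines whether $H_J\cup O_J$ occurs. Pinsker's inequality therefore gives
$$\mathbb P_J(H_J)\le\mathbb P_0(H_J)+\mathbb P_0(O_J)+\tfrac18 .$$
Averaging over $(s,J)$,
$$\operatorname{avg}\mathbb P_0(O_J)>1/2. \tag{13}$$

*Counting the widths.* Under $\mathbb P_0$, let $n_j$ be the final counts without the halting rule. They do not depend on $(s,J)$. Put $m_j=\kappa^2n_j/(g\sqrt\alpha)$. The event $O_J$ says that $\sum_{j\in J}(m_j/s)^2>1$. Its indicator is thus at most $\sum_{j\in J}\min(1,m_j^2/s^2)$.

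For every $m\ge0$, two geometric series give
$$\sum_{s=1,2,4,\dots}s\min(1,m^2/s^2)\le4m. \tag{14}$$
Given $s$, each column of $\sigma$ lies in $J$ with probability $s/N_0$. Using (14) and $\sum_{j\in\sigma}n_j\le10Q/g$,
$$\operatorname{avg}\mathbb P_0(O_J)\le\frac{4\,\mathbb E_0\sum_{j\in\sigma}m_j}{(D+1)N_0}\le\frac{160\,\kappa^2Q}{\sqrt\alpha\,gN\Lambda}.$$
Together with (13), this gives $Q\ge\sqrt\alpha\,gN\Lambda/(320\kappa^2)$. ∎

**Corollary 1.** *For every fixed $C\ge20/\delta$ and every $M\ge M_0$, the least number of reads of a $C$-stable decoder is $\Theta(gN\log(2K/g)+K^2)$.*

*Proof.* Theorem 2 is the lower bound. For the upper bound, keep $M_0$ rows chosen uniformly at random and multiply them by $\sqrt{M/M_0}$. The new matrix satisfies (2) with probability at least $0.99$. The new noise has expected squared norm $\|w\|^2$, so its norm is at most $10\nu$ with probability at least $0.99$.

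Run PMP with the noise bound $10\nu$, and cut it off at $100$ times the bound of Theorem 1. It succeeds with probability at least $0.97$. Finally, $M_0K=O(K^2+gN)$, because $K\log(eN/K)\le N$. ∎

### D. A Note on Time Complexity

The saving in reads carries over to arithmetic operations. After $O(M)$ work per scan, a row can be drawn in constant time by the alias method [20]. So a test costs a constant number of operations per read.

Let $\nu>0$. Each gradient step costs $O(MK)$ and shrinks $\|r\|$ by a fixed factor, so an attempt makes $O(\log(2+\|y\|/\nu))$ of them. At scan $t$ we have $\nu^2/(80k)\le\lambda_t\le2^{1-t}\|y\|^2$, so there are $O(\log(2+g\|y\|/\nu))$ scans. The expected running time is therefore
$$O\big(gN\Lambda+MK\log(2+g\|y\|/\nu)\big).$$

For $\nu=0$, updating a QR factorization gives exact recovery in expected time $O(gN\Lambda+MK^2)$. This bound does not depend on the dynamic range of $x$.

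## V. Extension to the MMV Model

A B-scan with $P$ antenna positions gives the multiple measurement vector (MMV) model $Y=AX$, whose columns may have different supports. The cost given for LAMP in this model is $O(gMNP)$ [1]. When the returns move gradually between traces, the factor $P$ can also be removed from the search cost. We reuse the previous support, as in [21].

**Corollary 2.** *Let $A$ satisfy (2), and let every column $X_p$ belong to $\Sigma(K,g)$. Suppose there are at most $g$ intervals of total length at most $K$, each assigned to one trace, with the following property. Every non-zero sample of $X_p$ lies in an interval assigned to $p$, or within distance $d$ of a non-zero sample of $X_{p-1}$, where $X_0=0$. Then $X$ can be recovered exactly with $O(gN\Lambda+PMK)$ expected reads.*

*Proof.* Recover the traces in order, with $\nu=0$. For trace $p$, let $T_0$ consist of the blocks occupied by $X_{p-1}$ and their neighbours, so that $|T_0|\le3k$. A block occupied by $X_p$ outside $T_0$ must meet an interval assigned to $p$. The values of $k'$ therefore sum to at most $K/d+2g\le3g$ over all traces. Apply Theorem 1 to each trace. ∎

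## VI. Discussion and Future Work

LAMP proposed that the search cost of group sparse recovery should be governed by the number of groups. We have shown that it is. For stable recovery from Gaussian measurements, locating the groups costs order $N\log(2K/g)$ reads per group, and estimating the amplitudes costs order $K^2$. The logarithm counts the pulse widths that the decoder must allow for.

The results have three limits. The constants are large, and we make no claim about performance at practical sizes. The lower bound concerns decoders that tolerate noise, so a decoder for exact data alone might read less. It also assumes that the matrix has not been processed in advance.

The exact-data problem and the trade-off with preprocessing are natural next questions. Another is whether the same lower bound holds for the $\pm1$ matrices used in hardware, since our proof uses Gaussian entries to hide the pulse width from $y$.
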